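# THE IMAGE SPACE OF A VECTORIZATION IN SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn's vectorization of nonconvex set optimization problems maps into a space of continuous functions, and its Lagrange multipliers are Radon measures. We determine how far this image space can be improved for compact subsets of a bounded open set in $\mathbb R^m$, $m\ge2$. We admit every embedding of the set less order into a Banach space with a closed solid order cone that is nondegenerate, i.e., detects downward translations of a set to first order. Such an embedding into a Hilbert space exists exactly for $m\le2$, and for convex sets exactly for $m\le4$. If the sets and the order cone in $\mathbb R^m$ are semialgebraic, the exact bounds are $m\le3$ and $m\le5$. We also find the four thresholds for subspaces of $L^q$, $2\le q<\infty$. If a nondegenerate embedding of the convex sets is Lipschitz continuous, then the dual of its image space contains a copy of the space of all Radon measures on $[0,1]$.

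**Keywords.** Hilbert space; Lagrange multipliers; Set optimization; Vectorization.

## 1. Introduction

A vectorization translates the comparison of sets into the comparison of vectors. Results of vector optimization then become available for set optimization, and their strength depends on the space in which these vectors lie.

The notion goes back to Küçük et al. [1, 2], who worked with total order cones in Euclidean and Hilbert spaces. Jahn [3] treated convex sets by support functions, and Karaman et al. [4] treated nonconvex sets by an extended Gerstewitz functional. Finite dimensional replacement problems are studied in [6, 7]. It is known that finitely many real criteria cannot characterize dominance between arbitrary finite sets [8].

Our starting point is Jahn's paper [5]. It vectorizes the set less order by approximation problems with parametric norms and derives Karush-Kuhn-Tucker conditions. The multiplier rule needs an order cone with nonempty interior, and the image space used in [5] is a product of two spaces of continuous functions. The multipliers are therefore Radon measures, which Jahn points out as a practical drawback. We ask whether another vectorization can work with a Hilbert space, or at least with an $L^q$ space.

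We allow arbitrary maps, without linearity, continuity or measurability. Besides a solid cone, we require only *nondegeneracy*. For differentiable maps, this says that the multiplier rule rejects a set which can be improved by a translation. For $2\le q<\infty$, Theorem 4.1 gives the exact range of dimensions $m\ge2$ in which a nondegenerate vectorization exists.

| Compact subsets of a bounded open set in $\mathbb R^m$ | Hilbert space | Subspace of $L^q$ |
|---|---|---|
| all | $m\le2$ | $m<q+1$ |
| semialgebraic | $m\le3$ | $m<q+2$ |
| convex | $m\le4$ | $m<2q+1$ |
| convex and semialgebraic | $m\le5$ | $m<2q+2$ |

The negative results hold for every closed, pointed, solid convex cone in $\mathbb R^m$. The positive results in the two semialgebraic rows assume a semialgebraic cone. The first two rows are attained by Jahn's own map, viewed in a Sobolev space, so no other construction improves on it in this respect. Moreover, Lipschitz continuity forces a copy of the Radon measures into the dual space for every $m\ge2$ (Theorem 3.1).

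We know of no earlier lower bounds of this kind for infinite dimensional image spaces. The closest results concern inclusions of given function spaces. Schölpple and Steinwart [9] show that the Lipschitz functions on a $d$-dimensional cube lie in a reproducing kernel Hilbert space with bounded kernel for $d=1$, but not for $d\ge3$. E and Wojtowytsch [10] show that reproducing kernel Hilbert spaces approximate two-layer networks poorly in high dimensions. In our problem no function class is given in advance, and the first excluded dimension in each Hilbert space case is a limit case.

We borrow random signs on disjoint bumps from arguments such as those in [9]. Fourier averaging and finite differences over half-spaces come from discrepancy theory [11, 12]. The construction for convex sets adapts Dudley's idea of observing a convex set from a distance [13].

Section 2 fixes the setting. The lower bounds are proved in Section 3. Section 4 contains the matching constructions and an example with finite sets.

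## 2. Preliminaries

All results use the following setting.

**Assumption 2.1.** Let $m\ge2$ and $d:=m-1$. Let $C\subset\mathbb R^m$ be a closed, pointed, convex cone, let $e\in\operatorname{int}C$, and let $W\subset\mathbb R^m$ be nonempty, open and bounded.

Let $\mathscr F_1$ be the family of nonempty compact subsets of $W$, and let $\mathscr F_2$ consist of its convex members. For $k\in\{1,2\}$, the semialgebraic members of $\mathscr F_k$ form the family $\mathscr F_k^{\rm sa}$. The set less order relation is given by
$$A\preccurlyeq_sB\quad:\Longleftrightarrow\quad B\subset A+C\ \text{ and }\ A\subset B-C .$$

Let $V$ be the kernel of a linear functional that is positive on $C\setminus\{0\}$. We write $(x,t)$ for $x+te$ with $x\in V$. Then
$$C=\{(x,t)\mid t\ge\gamma(x)\}$$
for a finite sublinear function $\gamma$ that is positive on $V\setminus\{0\}$. We identify $V$ with $\mathbb R^d$ in such a way that $\gamma(x)\ge|x|$, where $|\cdot|$ is the Euclidean norm.

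**Definition 2.1.** Let Assumption 2.1 be satisfied, and let $\mathscr G\subset\mathscr F_1$ contain, with every $A$, the sets $A-te$ for small $t>0$. Let $Z$ be a real Banach space ordered by a closed, pointed, convex cone $K$ with nonempty interior. A map $v:\mathscr G\to Z$ is a *vectorization* iff
$$A\preccurlyeq_sB\iff v(A)\le_Kv(B)\qquad\text{for all }A,B\in\mathscr G .$$
It is *nondegenerate* iff for every $A\in\mathscr G$ there are $z_1,z_2\in\operatorname{int}K$ and $\tau>0$ with
$$tz_1\le_Kv(A)-v(A-te)\le_Ktz_2\qquad\text{for all }t\in[0,\tau].\tag{2.1}$$

No uniformity with respect to $A$ is required. Any two interior points of $C$ dominate positive multiples of each other, so nondegeneracy on the four families above does not depend on $e$.

**Remark 2.1.** The point $t=0$ is not locally minimal for the objective $F(t)=A+te$. Suppose that $v\circ F$ has a derivative $z$ at $0$. Then $z\in K$, and (2.1) holds at $A$ if and only if $z\in\operatorname{int}K$. By separation, this means that no nonzero $\ell$ in the dual cone $K^*$ satisfies $\ell(z)=0$. Thus (2.1) says exactly that the multiplier rule rejects $t=0$. Without this requirement there is a Hilbert space vectorization in every dimension, but its multiplier rule is vacuous (Remark 4.1).

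We call $Z$ an *$L^q$-subspace* iff it is isomorphic to a closed subspace of $L^q(\mu)$ for some measure $\mu$. The $L^2$-subspaces are the spaces isomorphic to Hilbert spaces. Separability is not assumed.

## 3. Lower Bounds for the Image Space

We first extract a family of multipliers from an arbitrary vectorization. Set
$$D:=\{x\in\mathbb R^d\mid |x|\le\tfrac12\},\qquad M:=2+\max_{|x|\le1}\gamma(x).$$
Translations and positive dilations of $\mathbb R^m$ preserve all properties under consideration. Hence we assume in this section that $D\times[-1,M]\subset W$. We also fix pairwise disjoint closed cubes $D_1,D_2,\ldots$ in $\operatorname{int}D$.

Let $k\in\{1,2\}$. For $x,p\in D$ and a nonempty closed set $E\subset D$, define
$$u_0(x):=(k-1)|x|^2,\qquad w_p(x):=u_0(x)-|x-p|^k,$$
$$\rho_E(p):=\operatorname{dist}(p,E)^k,\qquad u_E(x):=\max_{p\in D}\big(w_p(x)+\rho_E(p)\big).$$
Each $w_p$ is $1$-Lipschitz, and it is affine for $k=2$. We have $0\le\rho_E\le1$ and $u_0\le u_E\le2$. Moreover, $u_E=u_0$ on $E$, because $\rho_E(p)\le|x-p|^k$ for $x\in E$. Our test sets are
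$$A_E:=\{(x,t)\mid x\in D,\ u_E(x)\le t\le2\},$$
$$G_p:=\{(x,w_p(x))\mid x\in D\},\qquad B_p:=\{p\}\times[u_0(p),M].$$
They belong to $\mathscr F_k$. The sets $G_p$ and $B_p$ are semialgebraic. By the Tarski-Seidenberg theorem, so is $A_E$ whenever $E$ is.

**Proposition 3.1.** *Let Assumption 2.1 be satisfied, and let $v$ be a nondegenerate vectorization of $\mathscr F_k$. There are functionals $\ell_p\in K^*$ $(p\in D)$ of norm one with the following property. For every nonempty closed $E\subset D$, there is $\alpha_E>0$ such that $z_E:=v(A_E)-v(A_D)$ satisfies*
$$\ell_p(z_E)=0\ \text{ for }p\in E,\qquad \ell_p(z_E)\ge\alpha_E\operatorname{dist}(p,E)^k\ \text{ for }p\in D.\tag{3.1}$$
*For a nondegenerate vectorization of $\mathscr F_k^{\rm sa}$, the same holds for semialgebraic $E$.*

*Proof.* We begin with three relations:
$$G_p\preccurlyeq_sA_E-te\quad\text{for }0\le t\le\rho_E(p),\tag{3.2}$$
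$$A_E\preccurlyeq_sB_p\quad\text{for }p\in E,\tag{3.3}$$
$$G_p\not\preccurlyeq_sB_p-te\quad\text{for }t>0.\tag{3.4}$$
Both inclusions in (3.2) follow from $w_p\le u_E-t$ by comparing points with the same $x$. For (3.3), the lowest point of $B_p$ lies in $A_E$, and $A_E\subset(p,M)-C$ by the choice of $M$. If (3.4) failed, some $x\in D$ would satisfy
$$u_0(p)-t\ge w_p(x)+\gamma(p-x)\ge w_p(x)+|p-x|\ge w_p(p)=u_0(p),$$
which is impossible.

By (3.2) and (3.3), we have $G_p\preccurlyeq_sA_D\preccurlyeq_sB_p$, so $z:=v(B_p)-v(G_p)\in K$. If $z$ were an interior point, then (2.1) at $B_p$ would give
$$v(B_p-te)-v(G_p)\ge_Kz-tz_2\ge_K0$$
for small $t>0$, contrary to (3.4). Hence there is $\ell_p\in K^*$ with $\|\ell_p\|=1$ and $\ell_p(z)=0$. The function $\ell_p\circ v$ is then constant on the sets between $G_p$ and $B_p$. These include $A_D$, and they include $A_E$ if $p\in E$. This proves the equality in (3.1).

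Now take $z_1$ and $\tau\le1$ from (2.1) at $A_E$. Some closed ball of radius $\beta>0$ around $z_1$ lies in $K$, so $\ell_p(z_1)\ge\beta$ for all $p$. With $t:=\tau\rho_E(p)$, relation (3.2) yields
$$\ell_p(v(A_E))\ge\ell_p(v(A_E-te))+\beta t\ge\ell_p(v(G_p))+\beta t=\ell_p(v(A_D))+\beta\tau\rho_E(p).$$
Thus we can take $\alpha_E:=\beta\tau$. □

The first consequence uses two results of Pełczyński and Hagler [14, 15]. If $X$ is a separable Banach space and $X^*$ contains an isomorphic copy of $\ell^1(I)$ with $I$ of the cardinality of the continuum, then $X$ contains a copy of $\ell^1$. If a Banach space contains a copy of $\ell^1$, then its dual contains a copy of $\mathscr C[0,1]^*$.

**Theorem 3.1.** *Let Assumption 2.1 be satisfied, and let $v:\mathscr F_2\to Z$ be a nondegenerate vectorization that is Lipschitz continuous for the Hausdorff distance. Then $Z$ contains an isomorphic copy of $\ell^1$, and $Z^*$ contains an isomorphic copy of the space of finite signed Radon measures on $[0,1]$. In particular, $Z$ is not reflexive.*

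*Proof.* Let $L$ be a Lipschitz constant of $v$. The closed linear span $Z_0$ of $v(\mathscr F_2)$ is separable. Apply Proposition 3.1 with $k=2$. By the quoted results, it suffices to find $n$ with
$$\Big\|\sum_pc_p\ell_p\Big\|_{Z_0^*}\ge\frac1n\sum_p|c_p|$$
for all finitely supported real families $(c_p)$ on $\operatorname{int}D_n$.

Suppose that there is no such $n$. For every $n$, we then find a combination $\ell^{(n)}=\sum_pc_p^{(n)}\ell_p$ over finitely many points of $\operatorname{int}D_n$ with $\sum_p|c_p^{(n)}|=1$ and $\|\ell^{(n)}\|_{Z_0^*}<1/n$. After a change of sign, the positive coefficients have sum at least $1/2$.

Let $U_n$ be the union of the open balls of radius $\delta_n$ around the points with positive coefficients. Choose $\delta_n>0$ so small that the closed balls are disjoint, lie in $D_n$, and miss the points with negative coefficients. Consider the closed sets
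$$E:=D\setminus\bigcup_jU_j,\qquad E_n:=E\cup U_n .$$
The boundaries of all balls lie in $E$. Hence $\rho_E=\rho_{E_n}$ outside $U_n$. On $U_n$ we have $0=\rho_{E_n}\le\rho_E\le\delta_n^2$, with $\rho_E=\delta_n^2$ at the centers. Thus the Hausdorff distance of $A_E$ and $A_{E_n}$ is at most $\delta_n^2$. Since $D_n\subset E_n$, (3.1) gives
$$\tfrac12\alpha_E\delta_n^2\le\ell^{(n)}(z_E)=\ell^{(n)}(z_E-z_{E_n})\le\frac Ln\delta_n^2 .$$
This is false for large $n$. □

From now on, no continuity of $v$ is assumed. We study (3.1) in the following setting.

**Assumption 3.1.** Let $k\in\{1,2\}$, $2\le q<\infty$ and $1/q+1/r=1$. Let $(\ell_p)_{p\in D}$ be any family in the closed unit ball of $L^r(\mu)=L^q(\mu)^*$.

To reach the limit cases, we examine $J$ scales at once. The next lemma shows that their total contribution grows more slowly than $J$.

**Lemma 3.1.** *Let $1<r\le2$ and $J\in\mathbb N$. Let $T$ be an integral operator with a bounded real kernel, mapping functions on $D$ to functions on a $\sigma$-finite measure space $(\Omega,\nu)$. Assume that*
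$$\|Tg\|_1\le cJ\|g\|_1,\qquad\|Tg\|_2\le c\|g\|_2$$
*for complex-valued $g$. If $\Gamma:D\to L^r(\mu)$ is measurable and takes finitely many values, all of norm at most one, then*
$$\int_\Omega\|T\Gamma\|^r\,d\nu\le c^rJ^{2-r}.$$

*Proof.* The Riesz-Thorin theorem gives $\|Tg\|_r^r\le c^rJ^{2-r}\|g\|_r^r$. Apply this to $g=\Gamma(\cdot)(\zeta)$ for each point $\zeta$ of the measure space of $\mu$, and integrate in $\zeta$. The finitely many values of $\Gamma$ have $\sigma$-finite support, so Fubini's theorem applies. Finally, $D$ has volume at most one. □

**Lemma 3.2.** *Let Assumption 3.1 be satisfied. Suppose that for every nonempty closed $E\subset D$ there is $z\in L^q(\mu)$ with $\ell_p(z)=0$ on $E$ and $\ell_p(z)\ge\operatorname{dist}(p,E)^k$ on $D$. Then $kq>d$.*

*Proof.* Assume that $kq\le d$.

(a) Fix a closed cube $R\subset D$ of side length $\lambda$ and some $J\in\mathbb N$. For $0\le j\le J$, let $\mathscr Q_j$ be the subdivision of $R$ into $5^{jd}$ congruent closed cubes. For $Q\in\mathscr Q_j$ with $j<J$, index its children by $\{1,\dots,5\}^d$. Let $Q^+$ and $Q^-$ be the children with indices $(2,3,\dots,3)$ and $(4,3,\dots,3)$. They have side length $\delta_j:=5^{-j-1}\lambda$, and their distance from each other and from the boundary of $Q$ is at least $\delta_j$.

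The functions $\chi_Q:=1_{Q^+}-1_{Q^-}$ are pairwise orthogonal, since each has mean zero and is almost everywhere constant on every cube of a later generation. Let $\Omega:=\mathscr Q_0\cup\dots\cup\mathscr Q_{J-1}$, give $Q\in\mathscr Q_j$ the mass $\delta_j^d$, and set
$$Tg(Q):=\delta_j^{-d}\int\chi_Q\,g\,dx .$$
Then $\|Tg\|_1\le J\|g\|_1$, and Bessel's inequality gives $\|Tg\|_2\le\sqrt2\|g\|_2$.

On the interior of each cube of $\mathscr Q_J$, let $\Gamma$ equal $\ell_p$, where $p$ is the center of that cube. Put $\Gamma:=0$ elsewhere. Then $b_Q:=T\Gamma(Q)$ is an average of functionals $\ell_p$ with $p\in Q^+$ minus an average with $p\in Q^-$. By Lemma 3.1, there is $j<J$ such that, with $\delta:=\delta_j$,
$$\sum_{Q\in\mathscr Q_j}\|b_Q\|^r\le2J^{1-r}\delta^{-d}.$$
For independent uniform signs $\sigma_Q$ and real numbers $s_Q$, we have
$$\mathbb E\Big|\sum\sigma_Qs_Q\Big|^r\le\Big(\sum s_Q^2\Big)^{r/2}\le\sum|s_Q|^r .$$
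Integration with respect to $\mu$ shows that some choice of signs satisfies
$$\Big\|\sum_{Q\in\mathscr Q_j}\sigma_Qb_Q\Big\|\le2J^{-1/q}\delta^{-d/r}.\tag{3.5}$$
Let $E_R$ be the union of the cubes $Q^{-\sigma_Q}$, $Q\in\mathscr Q_j$.

(b) Let $E\subset D$ be any closed set with $E\cap\operatorname{int}R=E_R$, and let $z$ be the vector that the hypothesis assigns to $E$. Then $\ell_p(z)=0$ on $Q^{-\sigma_Q}$ and $\ell_p(z)\ge\delta^k$ on $Q^{\sigma_Q}$. Hence $\sigma_Qb_Q(z)\ge\delta^k$. We sum over the $(\lambda/(5\delta))^d$ cubes of $\mathscr Q_j$ and use (3.5). Since $\delta\le1$ and $k\le d/q$, we obtain
$$\|z\|\ge\tfrac12(\lambda/5)^dJ^{1/q}\delta^{k-d/q}\ge\tfrac12(\lambda/5)^dJ^{1/q}.\tag{3.6}$$

(c) Carry out (a) for each $R=D_n$, with $J$ so large that the right side of (3.6) exceeds $n$. The set
$$E:=D\setminus\bigcup_n\big(\operatorname{int}D_n\setminus E_{D_n}\big)$$
is nonempty and closed. By (b), its vector $z$ satisfies $\|z\|>n$ for all $n$, a contradiction. □

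The set constructed in this proof is not semialgebraic. Half-spaces give a bound that is weaker by only one dimension. For $h=(a,s)\in S^{d-1}\times\mathbb R$, we write $h(x):=\langle a,x\rangle-s$.

**Lemma 3.3.** *Let Assumption 3.1 be satisfied. Suppose that for every $h=(a,s)$ with $|s|\le1/4$ there is $z_h\in L^q(\mu)$ such that, for all $p\in D$,*
$$\ell_p(z_h)=0\ \text{ if }h(p)\le0,\qquad\ell_p(z_h)\ge h(p)^k\ \text{ if }h(p)>0 .$$
*Then $kq>d-1$.*

*Proof.* Assume that $kq\le d-1$, so that $d\ge3$. By countable subadditivity, there is $n$ for which
$$H:=\{h=(a,s)\mid |s|\le\tfrac14,\ \|z_h\|\le n\}$$
has outer measure $\beta>0$ with respect to $da\,ds$.

(a) Define
$$\psi(t):=\sum_{l=0}^d(-1)^l\binom dl1_{[1,2]}(t+3l).$$
This function equals one on $[1,2]$, and the rest of its support lies in $(-\infty,-1]$. With the convention $\hat f(\xi)=\int\exp(-i\langle\xi,x\rangle)f(x)\,dx$, we have
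$$|\hat\psi(t)|\le|1-\exp(3it)|^d\le\min\{2,3|t|\}^d.\tag{3.7}$$
Fix $J\in\mathbb N$. For $j=1,\dots,J$, set $\delta_j:=2^{-j-4}$ and
$$T_jg(h):=\delta_j^{-d}\int_D\psi\big(h(x)/\delta_j\big)g(x)\,dx .$$
Let $\Omega$ consist of $J$ copies of $S^{d-1}\times\mathbb R$. On the $j$-th copy, use the measure $d\nu=\delta_j^{d-1}da\,ds$ and put $Tg:=T_jg$. Integration in $s$ shows that
$$\|Tg\|_1\le J\,|S^{d-1}|\,\|\psi\|_1\|g\|_1 .$$

Extend $g$ by zero. The Fourier transform of $s\mapsto T_jg(a,s)$ at $t$ equals $\delta_j^{1-d}\hat\psi(-\delta_jt)\hat g(ta)$. Plancherel's theorem and polar coordinates give
$$\|Tg\|_2^2=\frac1\pi\int_{\mathbb R^d}\sum_{j=1}^J\frac{|\hat\psi(\delta_j|\xi|)|^2}{(\delta_j|\xi|)^{d-1}}\,|\hat g(\xi)|^2\,d\xi .$$
By (3.7), the $j$-th term of the sum is at most a constant times $\min\{t^{d+1},t^{1-d}\}$ with $t=\delta_j|\xi|$. The sum is therefore bounded by two geometric series, uniformly in $\xi$ and $J$. Hence Lemma 3.1 applies with a constant $c$ depending only on $d$.

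(b) Choose a Borel map $\kappa:D\to D$ with finite range and $|\kappa(x)-x|\le\delta_J/2$, and set $\Gamma(x):=\ell_{\kappa(x)}$. Let $h\in H$, and let $x\in D$ satisfy $\psi(h(x)/\delta_j)\ne0$. There are two cases.

- If $h(x)\le-\delta_j$, then $h(\kappa(x))<0$ and $\Gamma(x)(z_h)=0$.
- If $\delta_j\le h(x)\le2\delta_j$, then $\psi(h(x)/\delta_j)=1$ and $\Gamma(x)(z_h)\ge(\delta_j/2)^k$.

The slab in the second case lies in $\{x\mid|\langle a,x\rangle|\le1/3\}$. So its intersection with $D$ has volume at least a positive constant times $\delta_j$. Since $\|z_h\|\le n$, there is $c_1>0$, independent of $j$ and $J$, with
$$\|T_j\Gamma(h)\|\ge c_1\delta_j^{k+1-d}\qquad\text{for all }h\in H .$$
The left side is measurable in $h$. Thus this inequality holds on a measurable set of measure at least $\beta$. Lemma 3.1 now yields
$$c^rJ^{2-r}\ge\beta c_1^r\sum_{j=1}^J\delta_j^{d-1+r(k+1-d)}=\beta c_1^r\sum_{j=1}^J\delta_j^{r(k-(d-1)/q)}\ge\beta c_1^rJ .$$
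Because $r>1$, this fails for large $J$. □

**Theorem 3.2.** *Let Assumption 2.1 be satisfied, let $k\in\{1,2\}$ and $2\le q<\infty$, and let $Z$ be an $L^q$-subspace.*

*(a) If $\mathscr F_k$ has a nondegenerate vectorization in $Z$, then $m<kq+1$.*

*(b) If $\mathscr F_k^{\rm sa}$ has a nondegenerate vectorization in $Z$, then $m<kq+2$.*

*Proof.* Definition 2.1 is invariant under isomorphisms, so we may assume that $Z\subset L^q(\mu)$. Extend the functionals of Proposition 3.1 to $L^q(\mu)$ with the same norm. For (a), apply Lemma 3.2 to the vectors $z_E/\alpha_E$. For (b), use the semialgebraic sets $E=\{x\in D\mid h(x)\le0\}$. They satisfy $\operatorname{dist}(p,E)\ge h(p)$, so Lemma 3.3 applies to $z_h:=z_E/\alpha_E$. □

**Remark 3.1.** Part (b) uses only the sets $G_p$, $B_p$ and $A_E$, with $E$ cut from $D$ by a half-space, and their small translates in the direction $-e$. These form three semialgebraic families with $m$ parameters each. They are therefore the values of a single semialgebraic set optimization problem with an $m$-dimensional feasible set. The bound (b) holds even for nondegenerate vectorizations designed for the values of this one problem.

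## 4. Vectorizations Attaining the Bounds

Vectorizations can be restricted to subfamilies, so we now assume that $W$ is an open ball centered at the origin. For a bounded open convex set $P\subset\mathbb R^d$, let $\Lambda_1(P)$ be the space of Lipschitz functions on $P$. Let $\Lambda_2(P)$ be the space of differentiable functions with Lipschitz gradient.

**Proposition 4.1.** *Let Assumption 2.1 be satisfied, and let $k\in\{1,2\}$. There are a polytope in $\mathbb R^d$ with nonempty interior $P$, numbers $0<\alpha\le\beta$, and functions $\varphi_A\in\Lambda_k(P)$ $(A\in\mathscr F_k)$ with the following properties.*

*(i) $B\subset A+C$ if and only if $\varphi_A\le\varphi_B$ on $P$.*

*(ii) $\alpha t\le\varphi_A-\varphi_{A-te}\le\beta t$ whenever $t\ge0$ and $A,A-te\in\mathscr F_k$.*

*(iii) If $A$ and $C$ are semialgebraic, then so is $\varphi_A$.*

*Proof.* In both constructions below, (iii) follows from the Tarski-Seidenberg theorem, and the "only if" part of (i) is immediate.

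(a) For $k=1$, we use the functions of [5]. Choose $\hat y$ with $\overline W\subset\hat y+\operatorname{int}C$, and identify the hyperplane $\{t=1\}$ with $\mathbb R^d$. The rays through $\overline W-\hat y$ meet this hyperplane in a compact subset of $\operatorname{int}C$. Choose $P$ containing this subset, with $\overline P\subset\operatorname{int}C$. Let $\|\cdot\|_p$ be the norm with unit ball $(-p+C)\cap(p-C)$, and set
$$\varphi_A(p):=\min_{a\in A}\|a-\hat y\|_p=\min\{\lambda\mid\hat y+\lambda p\in A+C\}.$$

There is $\eta>0$ such that the closed ball of radius $\eta$ around each point of $\overline P$ lies in $C$. Hence $p\le_C(1+|p-p'|/\eta)p'$ for $p,p'\in P$, and so
$$\varphi_A(p')\le(1+|p-p'|/\eta)\varphi_A(p).$$
Thus $\varphi_A$ is bounded and Lipschitz.

Let $\varphi_A\le\varphi_B$ and $b\in B$. Write $b=\hat y+\lambda p$ with $p\in P$. Then $\varphi_A(p)\le\varphi_B(p)\le\lambda$, so $b\in A+C$. This proves (i).

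Finally, choose $\alpha,\beta>0$ with $\alpha p\le_Ce\le_C\beta p$ on $\overline P$. Then (ii) follows from the second formula for $\varphi_A$.

(b) Let $k=2$. The function
$$f_A(x):=\min\{t\mid(x,t)\in A+C\}=\min_{(a,s)\in A}\big(s+\gamma(x-a)\big)\tag{4.1}$$
is convex, and a Lipschitz constant $L$ of $\gamma$ is also one of $f_A$. Its Moreau envelope
$$\varphi_A(p):=\min_{x\in\mathbb R^d}\big(f_A(x)+\tfrac12|x-p|^2\big)$$
has a $1$-Lipschitz gradient [16]. Property (ii) holds with $\alpha=\beta=1$.

Let $P$ be an open cube containing all points $x+\xi$ with $(x,t)\in W$ and $|\xi|\le L$. Suppose that $(x,t)\in B\setminus(A+C)$, so that $t<f_A(x)$. Take $\xi\in\partial f_A(x)$ and $p:=x+\xi\in P$. The minimum defining $\varphi_A(p)$ is attained at $x$. Consequently,
$$\varphi_A(p)=f_A(x)+\tfrac12|\xi|^2>t+\tfrac12|\xi|^2\ge\varphi_B(p),$$
which proves (i). □

Next, we place these functions in suitable spaces. We use the Sobolev embedding theorem: for a bounded open convex $P\subset\mathbb R^d$ and $sq>d$, the space $W^{s,q}(P)$ embeds continuously in $\mathscr C(\overline P)$, also for noninteger $s$ [17, Section 1.4.4].

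**Lemma 4.1.** *Let $P\neq\emptyset$ be the interior of a polytope in $\mathbb R^d$, let $k\in\{1,2\}$, and let $2\le q<\infty$.*

*(a) If $kq>d$, there is an $L^q$-subspace $X$, continuously embedded in $\mathscr C(\overline P)$, that contains $\Lambda_k(P)$.*

*(b) If $kq>d-1$, there is such a space that contains all semialgebraic members of $\Lambda_k(P)$.*

*Proof.* For (a), take $X:=W^{k,q}(P)$.

For (b), choose $0<\theta<1/q$ with $(k+\theta)q>d$, and take $X:=W^{k+\theta,q}(P)$. Its norm is given by
$$\|f\|^q=\sum_{|\iota|\le k}\int_P|\partial^\iota f|^q\,dx+\sum_{|\iota|=k}\int_P\int_P\frac{|\partial^\iota f(x)-\partial^\iota f(x')|^q}{|x-x'|^{d+\theta q}}\,dx\,dx',$$
so $X$ is an $L^q$-subspace. Let $f\in\Lambda_k(P)$ be semialgebraic. We must show that the double integrals are finite.

Let $g$ be a partial derivative of $f$ of order $k$, set to zero outside $P$ and on the null set where it does not exist. Then $g$ is bounded and semialgebraic. By cylindrical decomposition [18, Section 2.3], the number of components in a semialgebraic family of subsets of a line is uniformly bounded. Hence there is $N$ such that the trace of $\{g>\lambda\}$ on any line has at most $N$ boundary points, for every $\lambda$.

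Let $y\ne0$. On a line parallel to $y$, consider the points $x$ for which exactly one of $g(x)$ and $g(x+y)$ exceeds $\lambda$. They form a set of length at most $N|y|$, which is empty if the line misses $P$. Integrating over these lines and over $|\lambda|\le\sup|g|$ gives
$$\int_{\mathbb R^d}|g(x+y)-g(x)|\,dx\le c|y| .$$
Since $g$ is bounded, the same estimate holds for the $q$-th power of the integrand, with another constant. The double integral is therefore at most a constant times $\int_{|y|\le\operatorname{diam}P}|y|^{1-d-\theta q}\,dy$. This is finite because $\theta q<1$. □

We now obtain the main result.

**Theorem 4.1.** *Let Assumption 2.1 be satisfied, let $k\in\{1,2\}$, and let $2\le q<\infty$.*

*(a) The family $\mathscr F_k$ has a nondegenerate vectorization in some $L^q$-subspace if and only if $m<kq+1$.*

*(b) If $C$ is semialgebraic, then $\mathscr F_k^{\rm sa}$ has a nondegenerate vectorization in some $L^q$-subspace if and only if $m<kq+2$.*

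*Proof.* Necessity is Theorem 3.2. For sufficiency, take $\varphi_A$ from Proposition 4.1 and $X$ from Lemma 4.1. Let $Z:=X\times X$, and let $K$ consist of the pairs of nonnegative functions. The space $X$ contains the constants and embeds continuously in $\mathscr C(\overline P)$. Hence $K$ is closed and pointed, and $(1,1)\in\operatorname{int}K$. Define
$$v(A):=(\varphi_A,-\varphi_{-A}).\tag{4.2}$$
The inclusion $A\subset B-C$ is equivalent to $-A\subset-B+C$. Thus $v$ is a vectorization by property (i). Property (ii), applied to $A$ and to $-A+te$, gives (2.1) with $z_1=(\alpha,\alpha)$ and $z_2=(\beta,\beta)$. □

**Corollary 4.1.** *Under Assumption 2.1, a nondegenerate vectorization in a Hilbert space exists for $\mathscr F_1$ exactly if $m\le2$, and for $\mathscr F_2$ exactly if $m\le4$. If $C$ is semialgebraic, it exists for $\mathscr F_1^{\rm sa}$ exactly if $m\le3$, and for $\mathscr F_2^{\rm sa}$ exactly if $m\le5$.*

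*Proof.* Take $q=2$ in Theorem 4.1. □

**Remark 4.1.** For $k=1$, the map (4.2) is Jahn's vectorization with the bounds $\hat y$ and $-\hat y$, restricted to $P$. As a map into $\mathscr C(\overline P)^2$, it is nondegenerate for every $m$. It is also Lipschitz continuous, because the norms $\|\cdot\|_p$, $p\in\overline P$, are uniformly equivalent. Thus the hypotheses of Theorem 3.1 can be met.

Nondegeneracy cannot be omitted from Theorems 3.1 and 3.2. Order the Hilbert space $\mathbb R\times L^2(P)^2$ by the closed, pointed, solid convex cone
$$\{(s,f)\mid\|f^-\|_2\le s\},$$
where $f^-$ is the componentwise negative part. Then $A\mapsto(0,v(A))$ is a Lipschitz vectorization of $\mathscr F_1$ for every $m$. However, the nonzero multiplier $(s,f)\mapsto s$ vanishes on its range, so the multiplier rule excludes no point.

**Remark 4.2.** For $m=4$, the Moreau envelopes cannot be replaced by the support functions of [3]. The difference of the support functions of a segment and of one of its endpoints is the positive part of a linear function. On a compact base of the dual cone of $C$, this produces a positive multiple of the positive part of every affine function. Apply Lemma 3.3 with $k=1$, $q=2$ and rescaled point evaluations on a ball in this base. It shows that, for $m\ge4$, no Hilbert space continuously embedded in the continuous functions on the base contains all these support functions.

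The final example shows that the lower bounds depend on the shapes of the sets. They disappear on a subfamily that is dense for the Hausdorff distance.

**Example 4.1.** Let $C=\mathbb R^m_+$, $e=(1,\dots,1)$ and $V=e^\perp$. We show that the nonempty finite subsets of $W$ have a nondegenerate Hilbert space vectorization for every $m\ge2$.

For a finite set $A$, define $f_A$ by (4.1), and put
$$g_A(y):=1_{A+C}(y)\exp(-y_1-\dots-y_m),$$
$$\Phi_A(x):=\exp(-mf_A(x))=m\int_{\mathbb R}g_A(x+te)\,dt\qquad(x\in V).$$
By inclusion and exclusion, $g_A$ is a linear combination of translates of $g_{\{0\}}$, whose Fourier transform is $\prod_j(1+i\xi_j)^{-1}$. The Fourier transform of $\Phi_A$ is a multiple of the restriction of $\hat g_A$ to $V$. Hence
$$|\hat\Phi_A|\le c_A\,\omega\ \text{ on }V,\qquad\omega(\xi):=\prod_{j=1}^m(1+\xi_j^2)^{-1/2}.$$
Up to a constant, $\int_V\omega$ is the value at zero of the $m$-fold convolution of $(1+s^2)^{-1/2}$. This function belongs to $L^{m/(m-1)}(\mathbb R)$, so the integral is finite by Young's inequality.

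Consider the Hilbert space of real functions $\Phi$ on $V$ with $\int_V|\hat\Phi|^2/\omega<\infty$. It contains every $\Phi_A$ and all smooth functions with compact support. By the Cauchy-Schwarz inequality, it embeds continuously in the bounded continuous functions.

Restrict these functions to a closed ball containing the projection of $W$ onto $V$, and use the quotient norm. The resulting Hilbert space $X$ contains the constants. The functions $\varphi_A:=-\Phi_A$ satisfy property (i) of Proposition 4.1, and
$$\varphi_A-\varphi_{A-te}=(\exp(mt)-1)\,\Phi_A .$$
Since $\Phi_A$ lies between two positive constants on the ball, (4.2) is a nondegenerate vectorization in $X\times X$.

## Conclusion

Among nondegenerate vectorizations with a closed solid order cone, Jahn's parametric norms attain the best possible range of exponents $q\ge2$ for compact sets. For a semialgebraic order cone, they do so for semialgebraic sets as well. Hilbert spaces are excluded for general compact sets from three objectives on, and even for convex semialgebraic sets from six objectives on. If the vectorization is Lipschitz continuous on the compact convex sets, reflexive spaces are excluded already for two objectives. We have not determined the thresholds for $1<q<2$ or for the family of convex polytopes.
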